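\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\ttr}{T_{\mathrm{tr}}}
\newcommand{\tobs}{T_{\mathrm{obs}}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{A Short Derivation of the Optimal Balanced Cyclic Policy for Monitoring Poisson Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot tours several stations in a fixed cyclic order, with positive total travel time, and waits at each to observe Poisson events of known rate. Yu, Karaman, and Rus showed that, among the policies that balance the expected numbers of observations, exactly one minimizes the largest expected delay between observations, and that it solves a quasi-convex program in one variable. We give a short, self-contained proof of their theorem from two identities. The first expresses the delay through the span from the first to the last event of a single visit. Since a span is nonnegative, it also identifies the worst station. The second writes the derivative of the objective as a positive factor times an increasing convex function. This gives existence, uniqueness, and quasi-convexity together, with no case analysis. It also gives an equation for the optimum on which the Newton--Raphson method converges from every positive starting point.
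\end{abstract}

\section{Introduction}

A technician has one fault recorder and several substations to look after. Faults are brief and unpredictable, and each is recorded only if the instrument happens to be on site. He wants equally many records from every substation, and he wants no substation to go long without one. Very short stops waste his time on the road, while very long stops leave the other sites unattended. One expects a single best compromise.

Yu, Karaman, and Rus \cite{YKR15} formulated this as a scheduling problem for a mobile sensor and proved that the expectation is correct for Poisson arrivals. This paper gives a simpler proof of their main theorem, under the same assumptions.

{\bf Related Work:}
The model, the theorem, and the closed form of the expected delay are due to \cite{YKR15}, which extends the conference paper \cite{YKR14}. We use the numbering of its arXiv version. After characterizing the balanced policies, that proof takes three steps. Lemma~3 computes the delay using a series over skipped cycles, time reversal, and a further series over the number of arrivals, whose terms come from order statistics. Lemma~5 finds the worst station by differentiating in the arrival rate and appealing to an exponential inequality. Lemma~4, proved in an appendix, establishes quasi-convexity. It splits into two cases and, in the harder one, counts the zeros of a factor of the second derivative by differentiating twice more. We know of no other proof of the theorem.

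Later work treats unknown, time-varying rates \cite{Bay17} and other minimax criteria, such as estimation error \cite{Pin20} and the time to detect an attacker \cite{Mel26}. The geometric count of visits that we use appears in both \cite{YKR15} and \cite{Mel26}.

Our tools are classical. Subtracting a mean busy time from a mean cycle length is standard in renewal theory \cite{Ros96}, and the mean length of a random set is the integral of its coverage probability \cite{Rob44}. The closest precedent for our optimization step is the periodic inspection problem of reliability theory \cite{BHP63,BP65}, in which $(c_1+c_2x)/(1-e^{-x})$ is minimized by solving $e^x-1-x=c_1/c_2$. We observe that the monitoring objective has just one further nonconstant term, and that the same calculation absorbs it. The convergence argument for Newton's method on a convex function is the textbook one.

{\bf Contributions:}
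We replace the three steps above by two short ones.
{\em (i)} One integral gives the delay, and the sign of its integrand gives the worst station.
{\em (ii)} One factorization of the first derivative replaces the appendix argument, and also leads to a globally convergent iteration.
In addition, an exchange argument gives a short proof of the companion result on Pareto uniqueness under the balancing constraint \cite[Theorem~6]{YKR15}. No result of \cite{YKR15} is used in any proof.

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:compute} discusses computation, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:symbols} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:symbols}
\begin{tabular}{cl}
\hline\hline
$\lambda_i$, $\lmax$ & Event rate at station $i$, and the largest rate\\
$\sigma$ & $(\sum_i 1/\lambda_i)^{-1}$\\
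$t_i$ & Length of a visit to station $i$\\
$\mu_i$ & $\lambda_it_i$, the mean number of events seen in that visit\\
$\ttr$, $\tobs$, $T$ & Travel time, observation time, and total time of one cycle\\
$T_i(\pi)$ & Delay at station $i$ under the policy $\pi$\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

Events occur at station $i\in\{1,\dots,n\}$ according to a Poisson process of rate $\lambda_i>0$. A robot visits the stations in a fixed cyclic order and sees an event only while it is waiting at that event's station. One tour takes travel time $\ttr>0$. A {\em policy} is a vector $\pi=(t_1,\dots,t_n)$ of positive waiting times. Its observation time is $\tobs=\sum_it_i$ and its {\em period} is $T=\ttr+\tobs$.

The number $N_i(\pi)$ of events seen in one visit to station $i$ has mean $\mu_i=\lambda_it_i$. The first objective, to be maximized, is the smallest share of observations,
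\begin{equation}
J_1(\pi)=\frac{\min_i\mu_i}{\sum_j\mu_j}.
\end{equation}
It comes with the balancing constraint
\begin{equation}\label{eq:constraint}
\pi\in\arg\min\Delta,\qquad\text{where}\quad\Delta(\pi)=\max_{i,j}|\mu_i-\mu_j|.
\end{equation}

Given that a visit to station $i$ contains an event, the {\em delay} $T_i(\pi)$ is the time from the last event of that visit to the next event seen at station $i$. The second objective, to be minimized, is
\begin{equation}
J_2(\pi)=\max_i\EEE[T_i(\pi)].
\end{equation}

\begin{problem}\label{prob}
Given $\lambda_1,\dots,\lambda_n$ and $\ttr$, determine the policies that are Pareto optimal for $J_1$ and $J_2$ under the constraint~\eqref{eq:constraint}.
\end{problem}

\section{Existence and Uniqueness of the Optimal Policy}\label{sec:theory}

\subsection{Existence of an Optimal Solution}

The following is Theorem~1 of \cite{YKR15}, supplemented by equation~\eqref{eq:root} and a convergence guarantee.

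\begin{theorem}[Optimal Balanced Policy]\label{thm:main}
The maximizers of $J_1$ form the continuum
\[
\Pi=\Big\{\Big(\frac{\sigma\tobs}{\lambda_1},\dots,\frac{\sigma\tobs}{\lambda_n}\Big):\ \tobs>0\Big\},
\]
and these are exactly the policies satisfying~\eqref{eq:constraint}. A unique policy $\pi^*$ minimizes $J_2$ over $\Pi$. Its waiting times are $t_i^*=\sigma\tobs^*/\lambda_i$, where $\tobs^*$ is the unique minimizer over $\tobs>0$ of the quasi-convex function
\begin{equation}\label{eq:objective}
\frac{2}{\lmax}+\frac{(\tobs+\ttr)\lmax-\sigma\tobs(1+e^{-\sigma\tobs})}{(1-e^{-\sigma\tobs})\lmax}.
\end{equation}
In terms of $x=\sigma\tobs$, the derivative of~\eqref{eq:objective} vanishes exactly when
\begin{equation}\label{eq:root}
\Big(\frac1\sigma-\frac1{\lmax}\Big)(e^x-1-x)+\frac1{\lmax}(e^{-x}-1+x)=\ttr.
\end{equation}
The Newton--Raphson iteration for~\eqref{eq:root} converges to $\sigma\tobs^*$ from every positive starting point, with quadratic order.
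\end{theorem}

The proof uses two lemmas, one probabilistic and one analytic. Define the {\em span} of a visit as the time from its first event to its last, or zero if it has no event. We will see that the mean span of a visit of length $x>0$ at unit rate is
\begin{equation}\label{eq:span}
s(x):=\int_0^x(1-e^{-v})(1-e^{-(x-v)})\,dv=x(1+e^{-x})-2(1-e^{-x}).
\end{equation}
The integral form shows that $s$ is positive and increasing.

\begin{lemma}\label{lem:delay}
For every policy $\pi$ and every station $i$,
\begin{equation}\label{eq:delay}
\EEE[T_i(\pi)]=\frac{T-s(\mu_i)/\lambda_i}{1-e^{-\mu_i}}.
\end{equation}
\end{lemma}

\noindent{\sc Proof.}
The visits to station $i$ occupy disjoint intervals $[kT,kT+t_i]$, $k\ge0$. Their event patterns, timed from the start of each visit, are therefore independent and identically distributed. Each visit is nonempty with probability $p=1-e^{-\mu_i}$. For a nonempty visit $k$, let $A_k$ and $B_k$ be the times from its start to its first and last events.

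Condition on visit $0$ being nonempty, and let $K\ge1$ be the index of the next nonempty visit. Then
\[
T_i(\pi)=KT+A_K-B_0.
\]
Here $K$ is geometric with mean $1/p$, and visits $0$ and $K$ each have the law of a visit conditioned to be nonempty. So $\EEE[B_0]-\EEE[A_K]$ is the mean span of a nonempty visit. This is $\EEE[S]/p$, where $S$ is the span of an unconditioned visit. Hence $\EEE[T_i(\pi)]=(T-\EEE[S])/p$.

A time $u\in(0,t_i)$ lies strictly between the first and last events exactly when both $[0,u)$ and $(u,t_i]$ contain an event. These two conditions are independent, so
\[
\EEE[S]=\int_0^{t_i}(1-e^{-\lambda_iu})(1-e^{-\lambda_i(t_i-u)})\,du=\frac{s(\mu_i)}{\lambda_i},
\]
which gives~\eqref{eq:delay}.\qed

\begin{lemma}\label{lem:shape}
Let $a>0$ and $b\ge0$, and for $x>0$ put
\[
f(x)=2a+\frac{\ttr+bx}{1-e^{-x}}-\frac{ax}{e^x-1},\qquad
g(x)=b(e^x-1-x)+a(e^{-x}-1+x).
\]
The equation $g(x)=\ttr$ has exactly one positive root $x^*$, and $f'(x)$ has the sign of $x-x^*$. The Newton--Raphson iteration for this equation converges to $x^*$ from every $x_0>0$, with quadratic order.
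\end{lemma}

\noindent{\sc Proof.}
With $w(x)=e^x/(e^x-1)^2>0$, the quotient rule gives
\[
\Big(\frac1{1-e^{-x}}\Big)'=-w,\qquad
\Big(\frac x{1-e^{-x}}\Big)'=(e^x-1-x)\,w,\qquad
\Big(\frac{-x}{e^x-1}\Big)'=(e^{-x}-1+x)\,w.
\]
Therefore
\begin{equation}\label{eq:factor}
f'(x)=w(x)\,\big(g(x)-\ttr\big).
\end{equation}
Since $g(0)=g'(0)=0$ and $g''(x)=be^x+ae^{-x}>0$, the function $g$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. As $\ttr>0$, the first assertion follows.

For the iteration $x_{k+1}=x_k-(g(x_k)-\ttr)/g'(x_k)$, Taylor's formula gives
\[
x_{k+1}-x^*=\frac{g''(\xi_k)}{2g'(x_k)}\,(x_k-x^*)^2\ge0,
\]
with $\xi_k$ between $x_k$ and $x^*$. From $k=1$ on we thus have $x_k\ge x^*$, so $g(x_k)\ge\ttr$ and $x_{k+1}\le x_k$. The limit is a fixed point of the iteration and hence equals $x^*$. The displayed coefficient is bounded for $x_k,\xi_k\in[x^*,x_1]$, so the order is quadratic.\qed

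\noindent{\sc Proof of Theorem~\ref{thm:main}.}
A minimum is at most an average, so $J_1\le1/n$. Equality holds exactly when all the $\mu_i$ have a common value $x>0$, that is, when $\Delta$ takes its least value $0$. In that case $t_i=x/\lambda_i$ and $\tobs=x/\sigma$. This proves the description of $\Pi$.

For a policy in $\Pi$, Lemma~\ref{lem:delay} reads
\[
\EEE[T_i(\pi)]=\frac{\ttr+x/\sigma-s(x)/\lambda_i}{1-e^{-x}}.
\]
Since $s(x)>0$, this is largest when $\lambda_i=\lmax$. Substituting~\eqref{eq:span} gives
\[
J_2(\pi)=\frac2{\lmax}+\frac{\ttr+x/\sigma-x(1+e^{-x})/\lmax}{1-e^{-x}},
\]
which is~\eqref{eq:objective}. It is also the function $f(x)$ of Lemma~\ref{lem:shape} with $a=1/\lmax$ and $b=1/\sigma-1/\lmax\ge0$, for which $g(x)=\ttr$ is~\eqref{eq:root}. By that lemma, $J_2$ decreases strictly up to $x^*$ and increases strictly afterwards. It is therefore quasi-convex with the unique minimizer $\tobs^*=x^*/\sigma$. The same lemma gives the convergence claim.\qed

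{\bf Remark.}
Taking $a=1/\lambda_i$ and $b=1/\sigma-1/\lambda_i$ shows that the expected delay at every station is quasi-convex along $\Pi$, which is Lemma~4 of \cite{YKR15} in full. The assumption $\ttr>0$, also used there, is necessary. If $\ttr=0$, then $f'>0$ by~\eqref{eq:factor} and there is no minimizer.

\subsection{Uniqueness of the Pareto Optimal Solution}

As written, the constraint~\eqref{eq:constraint} allows only the policies in $\Pi$, on which $J_1$ is constant. Theorem~\ref{thm:main} therefore already shows that $\pi^*$ is the only solution of Problem~\ref{prob}.

The proof of \cite[Theorem~6]{YKR15} reads the constraint more broadly, so that policies with $J_1<1/n$ also compete. To cover this reading, call a policy {\em admissible} if it minimizes $\Delta$ among the policies with the same period and the same value of $J_1$. Every policy in $\Pi$ is admissible. As in \cite{YKR15}, we compare a competitor with the balanced policy of the same period, but an exchange argument spares us from solving for its waiting times.

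\begin{theorem}[Pareto Uniqueness]\label{thm:pareto}
Every admissible policy $\pi\ne\pi^*$ satisfies $J_1(\pi)\le J_1(\pi^*)$ and $J_2(\pi)>J_2(\pi^*)$. Thus $\pi^*$ is the only Pareto optimum within the admissible policies.
\end{theorem}

\noindent{\sc Proof.}
By Theorem~\ref{thm:main}, we need only prove the second inequality for $\pi\notin\Pi$, so that $\Delta(\pi)>0$.

We claim that some station has both the largest $\lambda_i$ and the smallest $\mu_i$. Otherwise, choosing $j$ with the largest $\lambda_j$ and $k$ with the smallest $\mu_k$ gives $\lambda_j>\lambda_k$ and $\mu_j>\mu_k$. Change $t_j$ and $t_k$ so that $\mu_j$ and $\mu_k$ are exchanged. This preserves $J_1$ and $\Delta$, and increases $\tobs=\sum_i\mu_i/\lambda_i$ by $(\mu_j-\mu_k)(1/\lambda_k-1/\lambda_j)>0$. Scaling all waiting times down to restore the period then preserves $J_1$ and decreases $\Delta$, contradicting admissibility.

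Let $j$ be a station as claimed, and let $\pi'\in\Pi$ have the same period as $\pi$. Under $\pi'$ every station has mean count $\sigma\tobs=\sum_i(\sigma/\lambda_i)\mu_i$. This is an average of the $\mu_i$ with positive weights, so it exceeds $\mu_j$. For fixed $T$, raising $\mu_j$ decreases the positive numerator of~\eqref{eq:delay} and increases its denominator. Hence
\[
J_2(\pi)\ge\EEE[T_j(\pi)]>\EEE[T_j(\pi')]=J_2(\pi')\ge J_2(\pi^*),
\]
where the equality holds because $\lambda_j=\lmax$.\qed

\section{Computing the Optimal Policy}\label{sec:compute}

Computing $\sigma$ and $\lmax$ takes $O(n)$ operations, as does recovering the waiting times $t_i^*=x^*/\lambda_i$. Each Newton step for~\eqref{eq:root} costs one exponential and a constant number of arithmetic operations. Newton's method may also be applied to the derivative $f'$ itself. Its zero is simple, since $f''(x^*)=w(x^*)g'(x^*)>0$, so that iteration converges quadratically from all sufficiently close starting points.

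Bisection gives an explicit worst-case count. Both $e^x-1-x$ and $e^{-x}-1+x$ exceed $x-1$, so~\eqref{eq:root} implies $0<x^*<1+\sigma\ttr$. Hence $\lceil\log_2((1+\sigma\ttr)/\epsilon)\rceil$ evaluations of $g$ locate $x^*$ to within any $\epsilon\in(0,1)$.

As a check, consider the six-station example of \cite{YKR15}, with rates $(0.5,1.3,2.5,1.2,1.6,0.9)$ and $\ttr=1.2$. Here $a=0.4$ and $b\approx5.3387$. The root of~\eqref{eq:root} is $x^*\approx0.590$, so the optimal period is $\ttr+x^*/\sigma\approx4.59$, the value reported there.

\section{Conclusion}\label{sec:conclusion}

The theorem of Yu, Karaman, and Rus follows from the identities~\eqref{eq:delay} and~\eqref{eq:factor}. The first explains why the busiest station has the longest delay. Under a balanced policy, nonempty visits are equally frequent at all stations, and the busiest station has the shortest mean span to subtract. The second shows that the objective has a single turning point, because an increasing function passes the level $\ttr$ only once.

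\end{document}
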